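\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\lel}{\preccurlyeq}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ngl}{n^{-\infty}}
\newcommand{\law}{\xrightarrow{\ \mathcal L\ }}

\title{\bf Adaptive Fused LASSO in Grouped Quantile Regression\\ with Arbitrary Errors}
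\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle theorem for the adaptive fused group LASSO quantile estimator assumes i.i.d.\ errors whose density is smooth and positive at the quantile. We remove this assumption when the number of distinct nonzero coefficients diverges and the covariates are linear transforms of independent sub-Gaussian variables with bounded densities. The errors may be dependent, heterogeneous, singular or deterministic, provided that they are independent of the design and not heavily tied. The estimator finds the zero groups and the equal neighbouring groups. Its contrasts, studentized by one order statistic of the residuals, are asymptotically standard normal, apart from one exceptional direction for skewed designs. Up to logarithmic factors, the number of covariates may be of order $n$ and the oracle dimension of order $\sqrt n$.
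\end{abstract}

\noindent{\bf Keywords:} quantile regression; adaptive fused LASSO; group selection; oracle properties; nonregular errors; diverging dimension.

\section{Introduction}

Quantile regression \citep{KB78} is often chosen because it requires no moments of the errors. Its distribution theory nevertheless rests on a local hypothesis which is hard to check: the errors must have a regular, positive density at the quantile of interest. In fixed dimension this is unavoidable. If the density jumps, vanishes or is infinite there, the limit law is in general not Gaussian; see \citet{Sm52} for sample quantiles and \citet{Kn98} for regression. This paper shows that a diverging dimension can make the hypothesis unnecessary.

We work with grouped explanatory variables. \citet{Ci16} combined the group penalty of \citet{YL06}, the fusion penalty of \citet{Ti05} and the adaptive weights of \citet{Zo06} with the quantile loss. Her main result, Theorem 4.1, states that the significant groups are selected and that their estimators are asymptotically normal when the number $p$ of groups diverges. It assumes i.i.d.\ errors with a positive density having a bounded derivative near the quantile, and its design conditions imply $p^2/n\to0$. Related penalties are studied by \citet{Ci18} and \citet{CMW19}.

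For unpenalized regression quantiles, \citet{We89} and \citet{HS00} obtain normality up to dimension about $n^{1/3}$, and \citet{BCCF19} treat the whole quantile process. For a smoothed loss, \citet{HPTZ23} reach dimension $n^{3/8}$. These results also need a regular density.

The closest idea to ours comes from M-estimation with dimension proportional to $n$. There \citet{EK13} and \citet{DM16} found that the estimation error acts as an additional Gaussian noise, and \citet{LBE18} and \citet{BSZ22} proved normality of coordinates for differentiable losses. In our regime the additional noise typically vanishes in the limit and the loss is not differentiable. We show that this noise still smooths the errors enough, at whatever scale they are spread.

We thereby obtain the oracle properties without a density, without independence between the errors and without a common error law. The number of groups may be almost of order $n$, the fusion pattern is recovered too, and the normalization is computed from the data. The price is a random design with continuous covariates and a diverging oracle dimension, so the theorem does not contain the fixed design statement of \citet{Ci16}. Some restriction of each of these two kinds is necessary (Remark \ref{rem:nec}).

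Section \ref{s2} defines the estimator and lists the assumptions. Section \ref{s3} gives the convergence rate and the oracle theorem for arbitrary errors. Section \ref{s4} computes the normalization for i.i.d.\ errors with power behaviour at the quantile. The proofs are in Section \ref{s5}.

\section{Model, notations and assumptions}\label{s2}

Consider the model with $p$ groups of $d$ variables,
\[
Y_i=X_i^t\beta^0+\eps_i,\quad i=1,\dots,n,\qquad \beta^0=(\beta^0_1,\dots,\beta^0_p)\in\R^r,\quad r=pd .
\]
Fix $\tau\in(0,1)$ and $\gamma>0$. Put $\sigma^2=\tau(1-\tau)$, $\rho_\tau(x)=x(\tau-\one_{x<0})$ and
\[
G_n(a,\beta)=\sum_{i=1}^n\rho_\tau(Y_i-a-X_i^t\beta).
\]
We treat two versions together. In the version \emph{with intercept}, $a\in\R$ is free and unpenalized. In the version \emph{without intercept}, which is that of \citet{Ci16}, $a=0$.

Let $(\widetilde a,\widetilde\beta)$ minimize $G_n$. The adaptive fused group LASSO quantile estimator $(\widehat a,\widehat\beta)$ is any minimizer of
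\[
Q_n(a,\beta)=G_n(a,\beta)+\mu_n^{(1)}\sum_{j=1}^p\frac{\|\beta_j\|}{\|\widetilde\beta_j\|^{\gamma}}
+\mu_n^{(2)}\sum_{j=2}^p\frac{\|\beta_j-\beta_{j-1}\|}{\|\widetilde\beta_j-\widetilde\beta_{j-1}\|^{\gamma}},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$.

The significant groups, the jumps and the oracle space are
\[
\cA=\{j:\beta_j^0\ne0\},\qquad \cF=\{j\ge2:\beta^0_j\ne\beta^0_{j-1}\},
\]
\[
V=\{\beta:\ \beta_j=0\text{ for }j\notin\cA,\ \ \beta_j=\beta_{j-1}\text{ for }2\le j\notin\cF\}.
\]
The same objects built from $\widehat\beta$ are $\widehat\cA,\widehat\cF,\widehat V$. Put $q=\dim V$ and $r^0=d|\cA|\ge q$. Let $\ell$ be the length of the longest run of equal nonzero groups. Let $\Delta$ be the smallest nonzero value among the $\|\beta_j^0\|$ and the $\|\beta^0_j-\beta^0_{j-1}\|$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_k$ for the $\ell_k$ norm, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $L=\log n$. The positive constants $c,C$ do not depend on $n$. All dimensions, parameters and distributions may depend on $n$.

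Without a density, the scale of the problem is read from the errors themselves. Let $c_n$ be the $\lceil n\tau\rceil$th smallest error in the version with intercept, and $c_n=0$ otherwise. Let $\delta_n(t)$ be the smallest $w$ such that each of $[c_n-w,c_n)$ and $(c_n,c_n+w]$ contains at least $t\sqrt{nr}$ errors. We denote by $w_n>0$ any deterministic sequence such that
\[
\delta_n(t)=O_\PP(w_n)\quad\text{for every fixed }t>0 .
\]
For i.i.d.\ errors with a continuous positive density at the quantile, one can take $w_n=\sqrt{r/n}$.

\medskip\noindent
{\bf (B1)} The vector $(\eps_1,\dots,\eps_n)$ is independent of the design. With probability tending to one, no value occurs in it more than $\sqrt n$ times. In the version without intercept, also $n^{-1}\#\{i:\eps_i<0\}\to\tau$ in probability.

\smallskip\noindent
{\bf (B2)} $X_i=\Gamma W_i$, where $\Gamma$ is a deterministic matrix with $r$ rows and any number of columns. The eigenvalues of $\Sigma=\Gamma\Gamma^t$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$. The $W_i$ are i.i.d.\ copies of a vector $W$ with independent coordinates. These have mean $0$, variance $1$, and densities and sub-Gaussian norms bounded by a fixed constant.

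\smallskip\noindent
{\bf (B3)} For every fixed $k$: $\ L^k/q\to0$, $\ L^kq/\sqrt n\to0$ and $L^kr/n\to0$.

\smallskip\noindent
{\bf (B4)} The tuning parameters satisfy
\[
\max\{\mu_n^{(1)},\mu_n^{(2)}\}\,\Delta^{-\gamma}\sqrt{r^0/n}\to0,\qquad
\min\{\mu_n^{(1)},\mu_n^{(2)}/\sqrt\ell\}\,w_n^{-\gamma}/\sqrt{nr}\to\infty .
\]

Assumption (B2) is a design model of the type used by \citet{BS96}. It allows any well-conditioned covariance matrix. Assumption (B3) covers $r=O(n^c)$ for every $c<1$ and $q\asymp n^{c'}$ for every $0<c'<1/2$.

To compare (B4) with \citet{Ci16}, take $w_n=\sqrt{r/n}$, $p=O(n^c)$, $\Delta\ge Mn^\alpha$, and $d,\ell$ bounded. Then (B4) follows from her conditions $\mu_n^{(m)}n^{(c-1)/2-\alpha\gamma}\to0$ and $\mu_n^{(m)}n^{(\gamma-1-c(1+\gamma))/2}\to\infty$, $m=1,2$.

\section{Case of arbitrary errors}\label{s3}

We begin with the convergence rate. The results of this section are proved in Subsection \ref{s51}.

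\begin{lemma}\label{l:rate}
Under (B1)--(B4), $\|\widetilde\beta-\beta^0\|=O_\PP(w_n)$. The same bound holds uniformly over the minimizers of $Q_n$ subject to $\beta\in V$.
\end{lemma}

Let the columns of a matrix $B$ form a basis of $V$. For $u\in\R^r$ not orthogonal to $V$, put
\[
\Omega=B(B^t\Sigma B)^{-1}B^t,\qquad s(u)=(u^t\Omega u)^{1/2}.
\]
Define $\widehat s(u)$ in the same way from $\widehat V$ and $n^{-1}\sum_iX_iX_i^t$. The role of the unknown density will be played by
\[
\widehat R=\text{the $\lceil\sqrt n\rceil$th smallest of the }|Y_i-\widehat a-X_i^t\widehat\beta| .
\]
This is a spacing statistic in the spirit of \citet{Si60}.

Skewed designs need a condition on the contrast. Let $\kappa_k$ be the third moment of the $k$th coordinate of $W$. Put $\Pi=\Gamma^t\Omega\Gamma$, an orthogonal projection of rank $q$, and $v=\Gamma^t\Omega u/s(u)$, a unit vector. The condition is
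\begin{equation}\label{skew}
\frac{L}{\sqrt q}\sum_k\kappa_k\Pi_{kk}v_k\to0 .
\end{equation}
It holds for \emph{every} $u$ if the third moments vanish. In general it holds for all $u$ in a hyperplane, and also whenever $\|v\|_1=o(\sqrt q/L)$.

\begin{theorem}\label{t:main}
Suppose that (B1)--(B4) hold.
\begin{enumerate}
\item[(i)] $\PP[\widehat\cA=\cA,\ \widehat\cF=\cF]\to1$.
\item[(ii)] For every deterministic sequence of vectors $u$, not orthogonal to $V$ and satisfying \eqref{skew},
\[
\frac{u^t(\widehat\beta-\beta^0)}{2\sqrt{\tau(1-\tau)}\;\widehat R\;\widehat s(u)}\law\cN(0,1).
\]
\item[(iii)] The estimation error $\widehat h=\|\Sigma^{1/2}(\widehat\beta-\beta^0)\|$ is positive with probability tending to one, and
\[
\widehat h=2\sigma\sqrt q\,\widehat R\,(1+o_\PP(1)),\qquad
\frac1n\sum_{i=1}^n\varphi\Big(\frac{\eps_i-\widehat a}{\widehat h}\Big)=\sigma\sqrt{\frac qn}\,(1+o_\PP(1)).
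\]
\end{enumerate}
\end{theorem}

Part (iii) explains part (ii). It says that $(2\sqrt n\widehat R)^{-1}$ is equivalent to the Gaussian kernel estimate $(n\widehat h)^{-1}\sum_i\varphi((\eps_i-\widehat a)/\widehat h)$. So the classical variance formula survives, with the density replaced by a smoothed version of the empirical error law. The bandwidth is the estimator's own error.

\begin{remark}
If two successive significant groups are equal, (i) shows that their estimated difference is exactly zero. The covariance must therefore be computed on $V$. When $\ell=1$, $\widehat s(u)$ reduces, on the event in (i), to the factor $(u_\cA^t\Upsilon_{n,\cA}^{-1}u_\cA)^{1/2}$ of \citet{Ci16}.
\end{remark}

\section{Case of i.i.d.\ errors}\label{s4}

When the error law has power behaviour at the quantile, the equation in Theorem \ref{t:main}(iii) can be solved. The proof is in Subsection \ref{s52}.

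\begin{corollary}\label{c:iid}
Consider the version without intercept. Let the errors be i.i.d.\ and independent of the design, with a fixed continuous distribution function $F$ such that
\[
F(t)-\tau\sim c_+t^\lambda,\qquad \tau-F(-t)\sim c_-t^\lambda\qquad(t\downarrow0),
\]
where $\lambda,c_+,c_->0$. Assume (B2)--(B4) with $w_n=(r/n)^{1/(2\lambda)}$, and put
\[
h_n=\left(\frac{2\sigma\sqrt{q/n}}{(c_++c_-)\int|x|^{\lambda+1}\varphi(x)\,dx}\right)^{1/\lambda}.
\]
Then, for $u$ as in Theorem \ref{t:main}(ii),
\[
\frac{\sqrt q}{h_n}\,\frac{u^t(\widehat\beta-\beta^0)}{s(u)}\law\cN(0,1).
\]
\end{corollary}

For $\lambda=1$ and $c_\pm=f(0)$ we get $h_n/\sqrt q=\sigma/(f(0)\sqrt n)$, the normalization of \citet{Ci16}. If the density jumps at zero, $f(0)$ is replaced by the mean of its two limits. In general the error of a standardized contrast has order
\[
q^{(1-\lambda)/(2\lambda)}\,n^{-1/(2\lambda)} .
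\]
Hence, when $\lambda>1$, each coefficient is estimated more accurately in a larger model.

\begin{remark}\label{rem:nec}
Let $c_+=c_-$ and $\lambda\ne1$. The conclusion of Corollary \ref{c:iid} fails in the following two situations, even for the unpenalized estimator which knows $V$.

First, let $q$ be fixed and the design Gaussian. The limit given by the theorem of \citet{Kn98} is then a multiple of $\|Z\|^{1/\lambda-1}Z$, with $Z$ standard normal in $\R^q$.

Second, take the one-way layout with $q$ cells of size $n/q$, where $X_i/\sqrt q$ is a coordinate vector. It satisfies the design assumptions of \citet{Ci16} when $q^2/n\to0$. Each estimated coefficient is a rescaled sample quantile, whose limit is a multiple of $\mathrm{sign}(Z_1)|Z_1|^{1/\lambda}$ \citep{Sm52}.
\end{remark}

\section{Proofs}\label{s5}

We condition on the errors. Assumption (B4) remains true if $w_n$ is multiplied by a sequence diverging slowly enough. It therefore suffices to treat an arbitrary \emph{deterministic} array of errors which satisfies (B1) and $\delta_n(t_0)\le w_n$, where $t_0$ is the constant chosen in the proof of Lemma \ref{l:rate}.

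After a shift of the intercept we may suppose that $c_n=0$. Then $n^{-1}\#\{\eps_i<0\}\to\tau$ in both versions. Fix subgradients $\psi_i^0\in\partial\rho_\tau(\eps_i)$, with $\sum_i\psi^0_i=0$ in the version with intercept. We have $\sum_i(\psi_i^0)^2\sim n\sigma^2$.

The notations $x\lel y$ and $x=\Ot(y)$ mean $|x|\le L^Cy$. The symbol $\ngl$ stands for a quantity which is $O(n^{-k})$ for every $k$. An event is \emph{overwhelming} if its complement has probability $\ngl$. For every unit vector $b$, the variable $W^tb$ is uniformly sub-Gaussian, so $\PP[|W^tb|>L/2]=\ngl$. Its density $p_b$ is at most $\sqrt2$ times the density bound in (B2) \citep[Theorem 1.2]{RV15}.

We use the parameter $\theta=\Gamma^t(\beta-\beta^0)$, for which $\|\theta\|\asymp\|\beta-\beta^0\|$. It ranges over $\cX=\Gamma^t\R^r$. The oracle space becomes $\cV=\Gamma^tV$, and $\Pi$ is the projection onto $\cV$. The projection onto another subspace $\cU$ is $\Pi_\cU$. For $\vt=(a,\theta)$ put
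\[
y_i=a+W_i^t\theta,\quad R_i=\eps_i-y_i,\quad \chi_i=\one_{R_i<0},\quad
\zeta_i=\E[W_i\chi_i],\quad \zeta=\sum_i\zeta_i ,
\]
and, if $\theta\neq0$,
\[
h=\|\theta\|,\quad b=\theta/h,\quad t_i=(\eps_i-a)/h,\quad m=\sum_i\varphi(t_i),\quad m_1=\sum_it_i\varphi(t_i).
\]
Thus $\chi_i=\one\{W_i^tb>t_i\}$. Primes refer to a second parameter $\vt'$. We also set
\[
H(\vt,s)=\#\{i:|R_i|\le sh\},\qquad N(\vt,\vt')=\#\{i:\chi_i\ne\chi_i'\},\qquad D(\vt,\vt')=\E N(\vt,\vt').
\]
The expectations defining $\zeta_i$ and $D$ are taken at fixed parameters. Note that $D$ is a pseudometric and that $\zeta_i(a,0)=0$.

For $g\in\cV$, a \emph{$g$-solution} is a minimizer of $\sum_i\rho_\tau(R_i)+g^t\theta$ over $\theta\in\cV$ and the allowed $a$. Equivalently, there are $\psi_i\in\partial\rho_\tau(R_i)$ with $\Pi\sum_i\psi_iW_i=g$ and, in the version with intercept, $\sum_i\psi_i=0$. Put $Z=\sum_i\psi_i^0W_i$, $S=\Pi Z$ and $e=S/\|S\|$. Since $\partial\rho_\tau$ is monotone, a $g$-solution satisfies
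\begin{equation}\label{basic}
\sum_i|y_i|\,|\psi_i^0-\psi_i|=\sum_iy_i(\psi_i^0-\psi_i)=\theta^t(Z-g).
\end{equation}

With overwhelming probability,
\begin{equation}\label{S}
\|\Pi_\cX Z\|\le2\sqrt{nr},\quad \|S\|\sim\sigma\sqrt{nq},\quad \max_i\|\Pi W_i\|\le2\sqrt q,\quad \|e\|_4\lel q^{-1/4}.
\end{equation}
Indeed, for a vector with independent standardized sub-Gaussian coordinates, the norm of a projection of rank $k$ differs from $\sqrt k$ by more than $x$ with probability at most $2e^{-cx^2}$ \citep[Theorem 6.3.2]{Ve18}. This gives the first three statements. For the last, Minkowski's inequality gives $\E\|S\|_4^{4j}\le(Cj^2n^2\sum_k\Pi_{kk}^2)^j\le(Cj^2n^2q)^j$, and we apply Markov's inequality with $j=\lceil L\rceil$.

\subsection{Result proofs for arbitrary errors}\label{s51}

\begin{proof}[\bf Proof of Lemma \ref{l:rate}]
Let $\mathcal P_+=\{i:0<\eps_i\le w_n\}$ and $\mathcal P_-=\{i:-w_n\le\eps_i<0\}$. Both have at least $t_0\sqrt{nr}\gg r$ elements. For unit $b$ we have $\E(W^tb)_+\ge2c_0$, with a constant $c_0>0$. By symmetrization and contraction, the expected supremum, over unit $b\in\cX$, of the deviation of $\sum_{\mathcal P_\pm}(W_i^tb)_+$ from its mean is at most $4(r|\mathcal P_\pm|)^{1/2}$. So, with probability tending to one,
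\[
\sum_{i\in\mathcal P_\pm}(W_i^t\theta)_+\ge c_0|\mathcal P_\pm|\,\|\theta\|\qquad\text{for all }\theta\in\cX.
\]

Identity \eqref{basic} also holds for the unpenalized estimator, with $g=0$. Consider this estimator, or any $g$-solution with $\|g\|\le\sqrt n$, and suppose that $a\ge0$. If $i\in\mathcal P_+$ and $y_i>w_n$, then $|\psi_i^0-\psi_i|=1$. Therefore
\[
|\mathcal P_+|(c_0\|\theta\|-w_n)\le\sum_{i\in\mathcal P_+}y_i\one_{y_i>w_n}\le3\sqrt{nr}\,\|\theta\| .
\]
With $t_0=6/c_0$ this gives $\|\theta\|\le2w_n/c_0$. If $a<0$, use $\mathcal P_-$.

In particular $\|\widetilde\beta-\beta^0\|\le Cw_n$, and $w_n=o(\Delta)$ by (B4). Split the penalty as $P_1+P_0$, where $P_1$ contains the group terms indexed by $\cA$ and the fusion terms indexed by $\cF$. Then $P_0$ vanishes on $V$. The weights in $P_1$ are at most $C\Delta^{-\gamma}$ and $|\cF|\le2|\cA|$, so by (B4) the Lipschitz constant of $P_1$ is $o(\sqrt n)$. Every minimizer of $Q_n$ on $V$ is thus a $g$-solution with $\|g\|=o(\sqrt n)$, and the bound applies to it.
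\end{proof}

The proof of the theorem has two main steps. We show that the direction $b$ of a solution is spread over many coordinates, which makes $\zeta$ almost parallel to $b$ whatever the errors (Lemmas \ref{l:llt}--\ref{l:loc}). We then linearize $v^t\zeta$ by deleting observations (Lemmas \ref{l:stab}--\ref{l:lin}). We have no lower bound on the curvature of the loss in the radial direction, so stability is measured by the signs of the residuals.

The first lemma is a continuous, moderate deviation analogue of a known property of Boolean halfspaces with small weights: their first Fourier coefficients are almost proportional to the weights \citep{MORS10}. Write $b^{[2]}=(\kappa_kb_k^2)_k$.

\begin{lemma}\label{l:llt}
Uniformly over unit vectors with $\|b\|_4\le L^{-4}$ and over $|t|\le2L$, we have $p_b(t)=\varphi(t)(1+o(1))$ and
\[
\big\|\E[W\one_{W^tb>t}]-p_b(t)b-\tfrac12t\varphi(t)b^{[2]}\big\|\le CL^2\|b\|_4^3\,\varphi(t)+\ngl .
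\]
\end{lemma}

\begin{proof}
Let $M_k$ be the moment generating function of the $k$th coordinate of $W$. Let $\phi_k$ be the characteristic function of this coordinate after exponential tilting with parameter $b_kt\in[-1,1]$. The tilted densities have bounded second moments and bounded $L^2$ norms. Hence
\[
\int|\phi_k|^2\le C,\qquad|\phi_k(y)|\le\exp(-c\min\{y^2,1\}).
\]
The first bound is Plancherel's identity. For the second, note that for any phase $x_0$ the set $\{|x|\le A:1-\cos(yx-x_0)\le\delta^2\min(y^2,1)\}$ has length at most $CA\delta$. For a large constant $A$ and a small constant $\delta$, its complement in $[-A,A]$ thus has tilted probability at least $1/2$.

Let $\Theta(y)$ be the product of the $|\phi_l(b_ly)|$ over all $l$, or over all $l$ but one. Let $\bar s\ge1/2$ be the sum of the corresponding $b_l^2$. Then $\Theta(y)\le\exp(-c\min\{y^2,L^8\})$. Splitting the integral at $|b_ly|=1$ gives $\int|\phi_l(b_ly)|^{\bar s/(2b_l^2)}dy\le C$ whenever $b_l\ne0$. H\"older's inequality with exponents $\bar s/b_l^2$ yields $\int\Theta^{1/2}\le C$. Consequently
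\begin{equation}\label{tail}
\int_{|y|>L}\Theta(y)\,dy=\ngl .
\end{equation}

Put $z=t+\mathrm iy$. By Fourier--Laplace inversion,
\[
p_b(t)=\frac1{2\pi}\int e^{-zt}\prod_lM_l(b_lz)\,dy,
\]
and the $k$th coordinate of $\E[W\one_{W^tb>t}]-p_b(t)b$ equals
\[
\frac1{2\pi}\int e^{-zt}\Big(\frac{M_k'(b_kz)}{z}-b_kM_k(b_kz)\Big)\prod_{l\ne k}M_l(b_lz)\,dy .
\]
For $|y|\le L$, Taylor's formula and $\sum_l|b_l|^3\le\|b\|_4^2$ give
\[
e^{-zt}\prod_lM_l(b_lz)=e^{-(t^2+y^2)/2}\big(1+O(L^3\|b\|_4^2)\big),
\]
\[
\frac{M_k'(b_kz)}{zM_k(b_kz)}-b_k=\tfrac12\kappa_kb_k^2z+O(L^2|b_k|^3).
\]
The bracket in the second integral is $O(|b_k|)$ for all $y$. By \eqref{tail}, the range $|y|>L$ therefore contributes $\varphi(t)\ngl$ to the first integral and $|b_k|\varphi(t)\ngl$ to the second. The first assertion follows, and the second integral equals
\[
\tfrac12\kappa_kb_k^2t\varphi(t)+\varphi(t)\,O\big(L^4\|b\|_4^2b_k^2+L^2|b_k|^3+|b_k|\ngl\big).
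\]
Take the Euclidean norm in $k$, using $\|b\|_6\le\|b\|_4\le L^{-4}$.
\end{proof}

Indices with $|t_i|>L$ contribute $\ngl$ to $\zeta$, $m$ and $m_1$. Put $\widetilde m=\sum_{|t_i|\le L}p_b(t_i)$. If $\|b\|_4\le L^{-4}$, summation over $i$ gives $\widetilde m=m(1+o(1))+\ngl$, $|m_1|\le Lm+\ngl$ and
\begin{align}
\|\zeta-\widetilde mb-\tfrac12m_1b^{[2]}\|&\le CL^2\|b\|_4^3\,m+\ngl,\label{exp2}\\
\|\zeta-\widetilde mb\|&\le CL\|b\|_4^2\,m+\ngl,\label{exp1}\\
\E H(\vt,s)&=2sm(1+o(1))+\ngl\qquad(0\le s\le L^{-2}).\label{slab}
\end{align}

\begin{lemma}\label{l:vc}
Let $\cU\subset\cX$ be a deterministic subspace and $k=q+\dim\cU$. With overwhelming probability, the following hold for all $\vt,\vt'\in\R\times\cV$, all $s\ge0$ and all $J\subset\{1,\dots,n\}$.
\begin{enumerate}
\item[(a)] Each of $N(\vt,\vt')$ and $H(\vt,s)$ differs from its expectation $\mu$ by $\Ot(\sqrt{q\mu}+q)$. In particular, only $\Ot(q)$ residuals vanish when $\theta\ne0$.
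\item[(b)] $\sum_{i\in J}|x^tW_i|\lel|J|+k$ for all unit $x\in\cU$.
\item[(c)] $\big\|\Pi_\cU\big(\sum_i(\chi_i-\chi'_i)W_i-\zeta+\zeta'\big)\big\|\lel\sqrt{kD(\vt,\vt')}+k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the relative deviation argument of Vapnik and Chervonenkis \citep[see][]{Va98}, which needs independence only. Consider a class of sets of VC dimension $O(k)$. Let $T,T'$ be the numbers of points in a set for the sample and for an independent copy, and let $\mu=\E T$. Exchange the $i$th points of the two samples at random. Sauer's lemma and Hoeffding's inequality give $|T-T'|\le L\sqrt{k(T+T')}$ for all sets, with overwhelming probability. For a set chosen from the first sample, $|T'-\mu|\le\sqrt{2\mu}$ with conditional probability at least $1/2$. Hence $|T-\mu|\lel\sqrt{k\mu}+k$ uniformly, with overwhelming probability. Applied to Boolean combinations of two halfspaces in the variables $(\eps_i,\Pi W_i)$, this proves (a).

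For fixed $J$, signs and $x$, the probability that $\sum_J\pm x^tW_i>L(|J|+k)$ is at most $\exp(-cL^2(|J|+k))$. A union bound over $J$, the signs and a $1/2$-net of the unit sphere of $\cU$ proves (b).

For (c), truncate $x^tW_i$ at $\pm L$ and write the truncated value as $\int_0^L(\one_{x^tW_i>y}-\one_{x^tW_i<-y})\,dy$. Apply the deviation bound to the sets $\{\chi_i-\chi_i'=\pm1,\ \pm x^tW_i>y\}$, whose expected counts are at most $D(\vt,\vt')$. The same bound shows that $|x^tW_i|>L$ for only $\Ot(k)$ indices, uniformly in $x$. Their contribution is $\Ot(k)$ by (b). Truncation changes the expectation by $\ngl$.
\end{proof}

For a $g$-solution with $\theta\ne0$, we have $\psi_i^0-\psi_i=\chi_i(\vt)-\chi_i(0)$ unless $\eps_i=0$ or $R_i=0$. By (B1) and Lemma \ref{l:vc},
\begin{equation}\label{score}
\Big\|\Pi_\cU\Big(Z-\sum_i\psi_iW_i-\zeta\Big)\Big\|\lel\sqrt{kD(\vt,0)}+k+\sqrt n .
\end{equation}

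\begin{lemma}\label{l:loc}
With overwhelming probability, $g$-solutions exist for all $\|g\|\le\sqrt n$. All of them have $\theta\ne0$ and satisfy, uniformly,
\[
m\sim\sigma\sqrt{nq},\qquad \|b\|_4\lel q^{-1/4},\qquad\|b-e\|\lel(q/n)^{1/4}+q^{-1/2},\qquad D(\vt,0)\lel\sqrt{nq}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:vc}(a) with all errors replaced by zero. Since $p_b\le C$, at most $n/2$ indices have $|y_i|\le c\|\theta\|$ when $\theta\ne0$. So $\sum_i|y_i|\ge cn\|\theta\|/2$, the objective is coercive, and solutions exist.

If $\theta=0$, then \eqref{basic} shows that $\psi_i=\psi_i^0$ whenever $\eps_i\ne0$. Lemma \ref{l:vc}(b) then gives $\|S-g\|\lel\sqrt n$, contrary to \eqref{S} and (B3). Thus $\theta\ne0$.

\emph{Step 1: a first bound.} If $\eps_iR_i<0$, then $|\psi_i^0-\psi_i|=1$ and $|y_i|\ge|R_i|$. By \eqref{basic}, for every $s>0$,
\[
N(\vt,0)\le\sqrt n+H(\vt,s)+C\sqrt{nq}/s .
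\]
Here $H(\vt,s)\lel ns+q$. The choice $s=(q/n)^{1/4}$ gives $D(\vt,0)\lel n(q/n)^{1/4}$. Moreover, \eqref{score} with $\cU=\cV$ gives
\begin{equation}\label{rel}
\|\Pi\zeta-S\|/\|S\|\lel\sqrt{D(\vt,0)/n}+q^{-1/2}.
\end{equation}
By \eqref{S} and (B3), the vector $f_1=\Pi\zeta/\|\Pi\zeta\|$ thus satisfies $\|f_1\|_4\le\eta:=L^{-4}/2$.

\emph{Step 2: $b$ is close to $f_1$.} Keep $a$ fixed and define on $\cV$ the convex function
\[
\overline G(\theta')=\sum_i\E\big[(a+W^t\theta'-\eps_i)_+-(a-\eps_i)_+\big].
\]
It vanishes at $0$, tends to infinity along every ray, and has gradient $\Pi\zeta(a,\theta')$ at $\theta'\ne0$.

Let $E_i$ be the event that $\one_{W^tb>t_i}\ne\one_{t_i<0}$, for an independent copy $W$. Since $\E W=0$ and $p_b\le C$,
\[
\overline G(\theta)=h\sum_i\E\big[|W^tb-t_i|\one_{E_i}\big]\ge ch\sum_i\PP[E_i]^2,\qquad \|\zeta_i\|\le\PP[E_i]^{1/2}.
\]
As $\|\zeta\|\ge1$, we get $\overline G(\theta)\ge chn^{-4}$. By convexity $\theta^t\zeta\ge\overline G(\theta)>0$. Hence $\theta=x_1f_1+x_2f_2$ with $x_1>0$, $x_2\ge0$ and a unit vector $f_2\in\cV$ orthogonal to $f_1$.

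Suppose that $x_2>\eta x_1$. Choose $x>0$ such that $\theta'=x(f_1+\eta f_2)$ satisfies $\overline G(\theta')=\overline G(\theta)$, and let $\vt'=(a,\theta')$. Convexity gives
\begin{equation}\label{level}
(\theta'-\theta)^t\zeta\le0,\qquad(\theta-\theta')^t\zeta'\le0 .
\end{equation}
The first inequality means that $x\le x_1$. So the $f_1$-coordinate of $\theta-\theta'$ is nonnegative and its $f_2$-coordinate is positive.

Also $\|b'\|_4\le2\eta=L^{-4}$ and $b'^t\zeta'\ge\overline G(\theta')/\|\theta'\|\ge cn^{-4}$. The term $\ngl$ in \eqref{exp1} can therefore be absorbed, and $\zeta'=\widetilde m'(b'+O(L^{-7}))$ with $\widetilde m'>0$. Since $L^{-7}=o(\eta)$, both $f_1^t\zeta'$ and $f_2^t\zeta'$ are positive. This contradicts the second inequality in \eqref{level}. Hence $x_2\le\eta x_1$, and $\|b\|_4\le L^{-4}$.

\emph{Step 3: the final bounds.} Now \eqref{exp1} applies at $\vt$. With \eqref{rel} it gives $m\sim\widetilde m\sim\|S\|\sim\sigma\sqrt{nq}$. By Lemma \ref{l:llt},
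\[
D(\vt,(a,0))=\sum_i\PP[E_i]\le Cm+\ngl\lel\sqrt{nq}.
\]
Without intercept, this is the bound on $D(\vt,0)$. With intercept, $\sum_i\chi_i(\vt)=n\tau+\Ot(q)$ and $\sum_i\chi_i(0)=n\tau+O(\sqrt n)$. Therefore
\[
D((a,0),0)=\Big|\sum_i\chi_i(a,0)-\sum_i\chi_i(0)\Big|\lel N(\vt,(a,0))+\sqrt n\lel\sqrt{nq},
\]
and again $D(\vt,0)\lel\sqrt{nq}$. Inserting this in \eqref{rel} and using \eqref{exp1}, we find
\[
\|b-e\|\le\Ot\big((q/n)^{1/4}+q^{-1/2}\big)+CL\|b\|_4^2 .
\]
Finally, $\|b\|_4\le\|e\|_4+\|b-e\|$, $L\|b\|_4\to0$ and $q^2\le n$. These give $\|b\|_4\lel q^{-1/4}$, and then the bound on $\|b-e\|$.
\end{proof}

Lemma \ref{l:loc} applies equally to the sample from which a set $J$ of at most two observations is deleted, with its own centre $c_n$ and its own vector $e$. The $t_i$ do not depend on the centring, and the deletion changes $m$ by $O(1)$. So, with overwhelming probability, the bounds on $m$ and $\|b\|_4$ hold for the solutions of all these subsamples at once.

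\begin{lemma}\label{l:stab}
With overwhelming probability the following holds. Let $\vt$ be a $g$-solution for the sample without $J$, and $\vt'$ a $g'$-solution for the sample without $J'$, where $|J|,|J'|\le2$ and $\|g\|,\|g'\|\le\sqrt n$. Then
\[
D(\vt,\vt')\lel(\|g-g'\|+\sqrt q)^{1/2}(nq)^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $x=\|g-g'\|+\sqrt q$ and assume that $h\ge h'$. Set $\psi_i=0$ on $J$ and $\psi_i'=0$ on $J'$. Then
\begin{equation}\label{mono}
\sum_i(y_i-y_i')(\psi_i'-\psi_i)=(\theta-\theta')^t(g'-g),
\end{equation}
and the terms with $i\notin J\cup J'$ are nonnegative. Below, $\sum'$ runs over these indices.

If $|a-a'|>4\sqrt q\,h$, all the $y_i-y_i'$ have the same sign by \eqref{S}. Since $\sum_i\psi_i=\sum_i\psi_i'=0$ in this case, $\sum'|\psi_i-\psi_i'|\le4$. Otherwise $|y_i-y_i'|\le8\sqrt q\,h$ for all $i$, and \eqref{mono} gives $\sum'|y_i-y_i'||\psi_i-\psi_i'|\le Cxh$.

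For $i\notin J\cup J'$ with $R_iR_i'<0$, we have $|\psi_i-\psi_i'|=1$ and $|y_i-y_i'|\ge|R_i|$. In both cases, for $0<s\le L^{-2}$,
\[
N(\vt,\vt')\lel q+H(\vt,s)+x/s\lel q+s\sqrt{nq}+x/s,
\]
by \eqref{slab}. Take $s=x^{1/2}(nq)^{-1/4}=O(q^{-1/4})$. Since $q\le x^{1/2}(nq)^{1/4}$, Lemma \ref{l:vc}(a) completes the proof.
\end{proof}

Next we show that all the parameters which are $D$-close to a given one change the signs of essentially one small set of residuals. Put
\[
K=n^{1/2}q^{-1/4}+q^{1/2}n^{1/4}.
\]
By (B3), every quantity which is $\Ot(K)$ is $o(\sqrt n)$. For a constant $C_1$ and $l=1,2$, define the deterministic sets
\begin{gather*}
\cG=\big\{\vt\in\R\times\cV:\ \theta\ne0,\ \ \|b\|_4\le L^{C_1}q^{-1/4},\ \ \sigma/2\le m/\sqrt{nq}\le2\sigma\big\},\\
\cG_l(\vt)=\{\vt'\in\cG:D(\vt,\vt')\le lL^{C_1}K\}.
\end{gather*}

\begin{lemma}\label{l:env}
There is $\omega\lel K/\sqrt{nq}$ such that $\|b-b'\|\le\omega$ whenever $\vt\in\cG$ and $\vt'\in\cG_2(\vt)$.

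Let $I_i^{l}(\vt)$ be the closed convex hull of $\{t_i':\vt'\in\cG_l(\vt)\}$, enlarged by $L\omega$ at each finite end. Let $\pi_i^l(\vt)$ be its standard normal measure. Then $\sum_i\pi_i^2(\vt)\lel K$, uniformly over $\vt\in\cG$. (The superscript $l$ is an index.)
\end{lemma}

\begin{proof}
\emph{Step 1: directions.} Put $x=\sqrt{nq}\,\|b-b'\|$ and $\Lambda=\sum_i|\Phi(t_i)-\Phi(t_i')|$. Truncating one-dimensional projections at $L$ gives
\begin{equation}\label{zi}
\|\zeta_i-\zeta_i'\|\le L\,\PP[\chi_i\ne\chi_i']+\ngl ,
\end{equation}
so $\|\zeta-\zeta'\|\lel K$. We have $\|b^{[2]}\|\lel q^{-1/2}$ and $\|b^{[2]}-b'^{[2]}\|\lel q^{-1/4}\|b-b'\|$. Applying \eqref{exp2} at both points, we get
\begin{equation}\label{boot}
x\le C\|\widetilde mb-\widetilde m'b'\|\lel K+q^{-1/2}|m_1-m_1'|+q^{-1/4}x .
\end{equation}
As $|m_1|,|m_1'|\lel\sqrt{nq}$, this gives first $x\lel\sqrt n$. Hence $L\|b-b'\|\le L^{-2}$.

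Outside an event of probability $\ngl$, the events $\{W^tb'>t_i'\}$ and $\{W^tb>t_i'\}$ differ only if $|W^tb'-t_i'|\le L\|b-b'\|$. By \eqref{slab}, the sum over $i$ of the probabilities that $W^tb$ lies between $t_i$ and $t_i'$ is therefore $\Ot(K+x)$. Lemma \ref{l:llt} gives $\Lambda\lel K+x$. Since $(t\varphi(t))'=(1-t^2)\varphi(t)$, we also have $|m_1-m_1'|\le L^2\Lambda+\ngl$. Returning to \eqref{boot}, we obtain $x\lel K$ and $\Lambda\lel K$. Fix a common upper bound $\Lambda_0\in[1,\Ot(K)]$ for $\Lambda$.

\emph{Step 2: thresholds.} We prove that
\begin{equation}\label{envsum}
\sum_i\ \sup_{\vt'\in\cG_2(\vt)}|\Phi(t_i)-\Phi(t_i')|\le CL^2\Lambda_0 .
\end{equation}
Order the errors increasingly, and put
\[
\nu_i=\varphi(t_i)\one_{|t_i|\le L},\qquad U_i=\min\Big\{\sum_{j\le i}\nu_j,\ \sum_{j\ge i}\nu_j\Big\}.
\]
The difference $t_j'-t_j$ is affine in $\eps_j$. So $|t_j'-t_j|\ge|t_i'-t_i|$ either for all $j\le i$ or for all $j\ge i$. Moreover $|\Phi(t_j)-\Phi(t_j')|\ge c_1\nu_j\min\{|t_j'-t_j|,1/L\}$, for a constant $c_1>0$. Hence
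\[
c_1U_i\min\{|t_i'-t_i|,1/L\}\le\Lambda_0 .
\]
If $U_i>L\Lambda_0/c_1$, it follows that $|t_i'-t_i|<1/L$ and $|\Phi(t_i)-\Phi(t_i')|\le C\Lambda_0\nu_i/U_i+\ngl$. Since $\sum_{U_i\ge1}\nu_i/U_i\le CL$, these indices contribute at most $CL\Lambda_0$ to \eqref{envsum}.

The remaining indices have total $\nu$-mass at most $2L\Lambda_0/c_1$. List those with $t_i\ge0$ as $i_1<i_2<\cdots$. Then $\sum_j\Phi(-t_{i_j})\le CL\Lambda_0$, and so $\sum_j\Phi(-t'_{i_j})\le CL\Lambda_0$ for every $\vt'\in\cG_2(\vt)$. The terms of both sums are nonincreasing in $j$, so the $j$th term is at most $CL\Lambda_0/j$. Summing over $j$ gives $CL^2\Lambda_0$. The indices with $t_i<0$ are treated symmetrically. This proves \eqref{envsum}.

\emph{Step 3: enlargement.} At a finite end $t$ of the hull, the enlargement adds at most $CL\omega\varphi(t)+\ngl$. Also $\varphi(t)\le\varphi(t_i)+L|\Phi(t)-\Phi(t_i)|+\ngl$. The total addition is thus $\Ot(\omega m+K)=\Ot(K)$.
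\end{proof}

\begin{lemma}\label{l:lin}
Let $g^0,v\in\cV$ be deterministic, with $\|g^0\|=o(\sqrt n)$ and $\|v\|=1$. Put $z_i=v^tW_i$. Uniformly over $g$-solutions with $\|g-g^0\|\le\sqrt{n/q}$,
\[
v^t\zeta(\vt)=\sum_iz_i(\tau-\one_{\eps_i<0})+o_\PP(\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $\vt^*$, $\vt^i$ and $\vt^{ij}$ be $g^0$-solutions for the full sample, the sample without $i$, and the sample without $i,j$. Each is chosen as a function of its own sample only, and is set to $0$ if no solution exists. By Lemmas \ref{l:loc} and \ref{l:stab}, for $C_1$ large there is an overwhelming event on which all of them lie in $\cG$, at mutual $D$-distances at most $L^{C_1}K$.

Put
\[
\xi_i(\vt)=z_i\big(\chi_i(\vt)-\chi_i(0)\big)-v^t\zeta_i(\vt).
\]
It has mean zero for fixed $\vt$. Since $|\xi_i|\le|z_i|+1$, events of probability $\ngl$ contribute $\ngl$ to the moments below. In particular we may suppose that $\max_i|z_i|\le L$. We bound the second moment of $\sum_i\xi_i(\vt^i)$ by the leave-two-out device familiar from deleted estimates \citep{DW79}.

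\emph{Diagonal terms.} Identity \eqref{mono} for $\vt^*$ and $\vt^i$ gives $\psi_i^*(R_i(\vt^i)-R_i(\vt^*))\ge0$, where $\psi^*$ is the subgradient vector of $\vt^*$. Hence
\begin{equation}\label{loo}
\chi_i(\vt^i)=\chi_i(\vt^*)\quad\text{unless }R_i(\vt^*)=0 .
\end{equation}
Conditioning on the other rows and using Lemmas \ref{l:vc}(a) and \ref{l:loc}, we get
\[
\sum_i\E\,\xi_i(\vt^i)^2\le\sum_i\E\big[z_i^2\one\{\chi_i(\vt^i)\ne\chi_i(0)\}\big]\lel\sqrt{nq}.
\]

\emph{Off-diagonal terms.} Let $i\ne j$. The variable $\xi_i(\vt^{ij})$ does not depend on $W_j$, while $\xi_j(\vt^j)$ and $\xi_j(\vt^{ij})$ have mean zero in $W_j$. The same holds with $i$ and $j$ exchanged. Therefore
\[
\E[\xi_i(\vt^i)\xi_j(\vt^j)]=\E\big[(\xi_i(\vt^i)-\xi_i(\vt^{ij}))(\xi_j(\vt^j)-\xi_j(\vt^{ij}))\big].
\]
The difference $b^i-b^{ij}$ of the directions is independent of $W_i$, so $|W_i^t(b^i-b^{ij})|\le L\omega$ with overwhelming probability. In that case $\chi_i(\vt^i)\ne\chi_i(\vt^{ij})$ forces $W_i^tb^{ij}\in I_i^1(\vt^{ij})$. By Lemma \ref{l:llt}, this last event has conditional probability at most $2\pi_i^1(\vt^{ij})+\ngl$. The same reasoning and \eqref{zi} give
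\begin{equation}\label{zenv}
\|\zeta_i(\vt)-\zeta_i(\vt')\|\le2L\pi_i^1(\vt)+\ngl\qquad(\vt\in\cG,\ \vt'\in\cG_1(\vt)).
\end{equation}
Thus, with overwhelming probability,
\[
|\xi_i(\vt^i)-\xi_i(\vt^{ij})|\le L\one\{W_i^tb^{ij}\in I_i^1(\vt^{ij})\}+2L\pi_i^1(\vt^{ij})+\ngl .
\]
Outside $\cG$, take the intervals to be empty. Given the rows other than $i$ and $j$, this upper bound and its analogue for $j$ are independent. Moreover, $\vt^{ij}\in\cG_1(\vt^*)$ implies $I_i^1(\vt^{ij})\subset I_i^2(\vt^*)$. By Lemma \ref{l:env},
\begin{align*}
\sum_{i\ne j}\big|\E[\xi_i(\vt^i)\xi_j(\vt^j)]\big|
&\le CL^2\sum_{i\ne j}\E\big[\pi_i^1(\vt^{ij})\pi_j^1(\vt^{ij})\big]+\ngl\\
&\le CL^2\,\E\Big(\sum_i\pi_i^2(\vt^*)\Big)^2+\ngl\lel K^2 .
\end{align*}
Together with the diagonal bound, this proves that $\sum_i\xi_i(\vt^i)=o_\PP(\sqrt n)$.

\emph{Return to $\vt$.} By \eqref{loo}, \eqref{zenv} and Lemma \ref{l:env},
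\[
\sum_i|\xi_i(\vt^*)-\xi_i(\vt^i)|\lel q+K.
\]
For a $g$-solution $\vt$ as in the statement, Lemma \ref{l:stab} gives $D(\vt,\vt^*)\lel\sqrt n$. Lemma \ref{l:vc}(c) with $\cU=\R v$ then gives
\[
\Big|\sum_i\xi_i(\vt)-\sum_i\xi_i(\vt^*)\Big|\lel q^{1/2}n^{1/4}+q\lel K .
\]
Hence $\sum_i\xi_i(\vt)=o_\PP(\sqrt n)$ uniformly. Finally, $\sum_iz_i(\tau-\chi_i(\vt))=v^tg+\Ot(q)=o(\sqrt n)$. Adding these two relations proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
All statements below hold with probability tending to one, simultaneously for all minimizers $(\check a,\check\beta)$ of $Q_n$ subject to $\beta\in V$. Write $\bar\mu=\max\{\mu_n^{(1)},\mu_n^{(2)}\}$.

By the proof of Lemma \ref{l:rate}, $\widetilde\beta$ and $\check\beta$ are within $Cw_n=o(\Delta)$ of $\beta^0$. So $\check\beta$ has significant set $\cA$ and jump set $\cF$. It corresponds to a $g$-solution, where $g$ is the gradient of $P_1$ as a function of $\theta\in\cV$. Let $g^0$ be the deterministic vector obtained by replacing both $\widetilde\beta$ and $\check\beta$ by $\beta^0$ in this gradient.

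The map $(x,y)\mapsto\|x\|^{-\gamma}y/\|y\|$ is $C\Delta^{-\gamma-1}$-Lipschitz when $x$ and $y$ stay within $\Delta/2$ of a vector of norm at least $\Delta$. Each group occurs in at most three penalty terms. So (B4) and $q\le r^0$ give
\begin{equation}\label{g0}
\|g^0\|\le C\bar\mu\Delta^{-\gamma}\sqrt{r^0}=o(\sqrt n),\qquad
\|g-g^0\|\le C\bar\mu\Delta^{-\gamma-1}w_n=o(\sqrt{n/q}).
\end{equation}

\emph{(i)} Use \eqref{score} with $\cU=\cX$, together with \eqref{S}, \eqref{exp1} and Lemma \ref{l:loc}. By (B3),
\[
\Big\|\sum_i\psi_iX_i\Big\|\le C\sqrt{nr}+\Ot\big(r^{1/2}(nq)^{1/4}+r+\sqrt n\big)\le C'\sqrt{nr}.
\]
The vector $\nabla P_1(\check\beta)-\sum_i\psi_iX_i$ is orthogonal to $V$ and has norm at most $C\sqrt{nr}$. By convexity, for all allowed $(a,\beta)$,
\[
Q_n(a,\beta)-Q_n(\check a,\check\beta)\ge P_0(\beta)-C\sqrt{nr}\,\mathrm{dist}(\beta,V).
\]

The weights in $P_0$ are at least $cw_n^{-\gamma}$. Given $\beta$, set its groups outside $\cA$ to zero, and on each run of equal nonzero groups of $\beta^0$ replace its groups by the first one. This produces a point of $V$, and shows that
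\[
\mathrm{dist}(\beta,V)\le\sum_{j\notin\cA}\|\beta_j\|+\sqrt\ell\sum_{2\le j\notin\cF}\|\beta_j-\beta_{j-1}\|.
\]
Hence $P_0(\beta)\ge cw_n^{-\gamma}\min\{\mu_n^{(1)},\mu_n^{(2)}/\sqrt\ell\}\,\mathrm{dist}(\beta,V)$. By (B4), no $\beta\notin V$ minimizes $Q_n$. So $\widehat\beta$ is one of the $\check\beta$, which proves (i).

\emph{(iii)} From now on $\vt$ corresponds to $(\widehat a,\widehat\beta)$, so that $h=\widehat h$. The second relation in (iii) is the statement $m\sim\sigma\sqrt{nq}$ of Lemma \ref{l:loc}.

Fix $\delta\in(0,1)$ and let $s_\pm=(1\pm\delta)/(2\sigma\sqrt q)$. By \eqref{slab} and Lemma \ref{l:vc}(a),
\[
H(\vt,s_\pm)=(1\pm\delta)\sqrt n\,(1+o(1))+\Ot(q^{1/2}n^{1/4}+q)\sim(1\pm\delta)\sqrt n .
\]
Thus $s_-h<\widehat R\le s_+h$, which proves the first relation.

\emph{(ii)} For the vector $v$ in \eqref{skew} we have $u^t(\widehat\beta-\beta^0)=s(u)\,h\,v^tb$. We first remove the skewness term of \eqref{exp2}.

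The sum $\sum_k\kappa_kv_kS_k^2$ is a quadratic form in the independent coordinates of $Z$, whose matrix has bounded Frobenius norm. Its variance is therefore $O(n^2)$, and its mean is $\big(\sum_i(\psi_i^0)^2\big)\sum_k\kappa_kv_k\Pi_{kk}$. By \eqref{skew},
\[
v^te^{[2]}=o_\PP(q^{-1/2}/L).
\]
Also $\E\sum_kv_k^2S_k^2\le n$, so $\sum_kv_k^2e_k^2=O_\PP(1/q)$. Lemma \ref{l:loc} and (B3) now give
\[
|v^t(b^{[2]}-e^{[2]})|\le C\Big(\sum_kv_k^2e_k^2\Big)^{1/2}\|b-e\|+C\|b-e\|^2=o_\PP(q^{-1/2}/L).
\]
Since $|m_1|\le CL\sqrt{nq}$, it follows that $m_1v^tb^{[2]}=o_\PP(\sqrt n)$.

The remainder in \eqref{exp2} is $\Ot(K)=o(\sqrt n)$. By \eqref{g0}, Lemma \ref{l:lin} applies, and we obtain
\[
\frac{\widetilde m\,v^tb}{\sqrt n}=\frac1{\sqrt n}\sum_iv^tW_i\,(\tau-\one_{\eps_i<0})+o_\PP(1)\law\cN(0,\sigma^2)
\]
by Lyapunov's theorem. As $\widetilde m\sim\sigma\sqrt{nq}$, this means that
\begin{equation}\label{self}
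\frac{\sqrt q\;u^t(\widehat\beta-\beta^0)}{\widehat h\,s(u)}\law\cN(0,1).
\end{equation}

On $\cV$, the matrix $n^{-1}\sum_i\Pi W_iW_i^t\Pi$ differs from the identity by $O_\PP(\sqrt{q/n})$ in operator norm \citep[Theorem 4.6.1]{Ve18}. With (i), this gives $\widehat s(u)/s(u)\to1$ in probability. Claim (ii) follows from \eqref{self} and (iii).
\end{proof}

\subsection{Result proofs for i.i.d.\ errors}\label{s52}

\begin{proof}[\bf Proof of Corollary \ref{c:iid}]
Assumption (B1) holds because $F$ is continuous and $F(0)=\tau$. Chebyshev's inequality for binomial counts gives $\delta_n(t)=O_\PP((r/n)^{1/(2\lambda)})$. So Theorem \ref{t:main} applies.

Since $\PP[|\eps_1|\le t]\le Ct^\lambda$ for all $t>0$, dominated convergence gives, as $h\downarrow0$,
\[
\E\varphi(\eps_1/h)=\int_0^\infty\PP[|\eps_1|\le hx]\,x\varphi(x)\,dx\sim\frac{c_++c_-}{2}\,h^\lambda\int|x|^{\lambda+1}\varphi(x)\,dx .
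\]
Fix $\delta\in(0,1)$. At $h=(1\pm\delta)h_n$, the sum $\sum_i\varphi(\eps_i/h)$ has mean equivalent to $(1\pm\delta)^\lambda\sigma\sqrt{nq}$, and variance at most its mean. This sum is nondecreasing in $h$. Theorem \ref{t:main}(iii), with $\widehat a=0$, therefore forces $\widehat h/h_n\to1$ in probability. The corollary follows from \eqref{self}.
\end{proof}

\end{document}
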